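\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\EM}{\mathrm{EM}}
\newcommand{\Heun}{\mathrm{Heun}}
\newcommand{\SBSDE}{\textrm{\upshape S-BSDE}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A Discrete Chain Rule Suffices for Analyzing Heun-BSDE Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural solvers built on backward stochastic differential equations (BSDEs) learn the solution
of a partial differential equation (PDE) by penalizing inconsistencies along simulated paths.
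Park and Tu proved that the one-step version of this penalty keeps a Hessian bias under
Euler-Maruyama (EM) integration, whereas under stochastic Heun integration with step-size $\tau$
it equals the mean squared PDE residual up to $O(\tau^{1/2})$.
Their proof for Heun combines a stochastic Taylor expansion of the forward-backward system with
a long convergence analysis. In this paper, we give a short, self-contained proof.
It rests on an exact identity: the one-step Heun error is a residual term plus a trapezoidal-rule
error plus a first-order Taylor remainder. One scalar recursion then takes us from simulated paths
to the diffusion. The argument needs one fewer derivative of the network, the drift, and the
non-linearity. It also recovers the EM theorem and covers multi-step Heun losses of every horizon.
\end{abstract}

\section{Introduction}

High-dimensional PDEs are out of reach of grid-based solvers, and a common alternative is to train
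a neural network to satisfy the equation. Physics-informed neural networks (PINNs)~\cite{pinns}
do so by minimizing the squared PDE residual. BSDE methods~\cite{ehj,raissi,nusken} instead simulate
a diffusion and require the network to change along it as the PDE prescribes. The resulting
\emph{self-consistency} loss involves stochastic integrals, so it depends on a numerical integrator.

Park and Tu~\cite{parktu} discovered that this dependence survives as the step-size tends to zero.
With EM integration, the one-step loss converges to the mean squared residual plus a penalty on the
Hessian of the network. Their main theorem~\cite[Theorem~4.4]{parktu} states that the penalty
disappears when the equations are read in the Stratonovich sense and integrated by the Heun scheme.

The proof of that theorem has three stages. The first differentiates the coefficients of the joint
forward-backward system, expands both components of a Heun step, and finds that the terms quadratic
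in the noise cancel. The second proves strong convergence of the Heun scheme. It uses an auxiliary
EM chain, the convergence theorem for EM, five error terms, an a priori moment bound, Doob's
inequality, and two applications of Gronwall's lemma. The third replaces a Riemann sum by an integral.

In this work, we show that the cancellation can be seen without expanding any coefficient.
Apart from the residual, the backward increment is the derivative of the network applied to the
forward increment. The loss therefore measures how well a Heun step obeys the chain rule, and
splitting the step at its predictor answers that question exactly (Lemma~\ref{lem:heun}).
We replace the other two stages by the recursion $a_{n+1}^2\le(1+C\tau)a_n^2$, which compares the
scheme directly with the diffusion at all times. We use no lemma of~\cite{parktu} and no
convergence theorem for a numerical scheme.

\section{Related Work}

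Deep BSDE solvers originate with E, Han, and Jentzen~\cite{ehj}. The one-step loss is due to
Raissi~\cite{raissi}, and losses of intermediate horizon to N\"usken and Richter~\cite{nusken}.
The closest work to ours is~\cite{parktu}. Both limiting formulas below come from that paper, as does
the plan of pairing a point-wise estimate with a coupling, and our point-wise EM computation is
essentially theirs. We know of no other proof of their Heun theorem.

Later papers obtain small or vanishing bias from different losses. Xu and Zhang~\cite{xu} average
antithetic one-step errors. Seo, Lee, and Lee~\cite{seo} multiply independent EM errors, and quote
the point-wise Heun estimate from~\cite{parktu}. Zhao and Long~\cite{zhao} subtract a quadratic
Taylor term and assume that the diffusion is sampled exactly. Their Theorem~4.2 compares square
roots of losses by the reverse triangle inequality, and we finish in the same way.

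Our other two tools also have classical sources. The link between the trapezoidal rule and the
Stratonovich chain rule is well known; see~\cite{cugliandolo} and~\cite[Lemma~A.1]{katsoulakis}
for discrete forms. What we add is the exact decomposition of the explicit Heun step and its use
for the loss. Bounding the conditional mean and the mean square of a local error separately is the
idea behind Milstein's convergence theorem~\cite{milstein}. Our recursion is a bare version of his
argument, and we prove it in full. For the Heun scheme itself see~\cite{rumelin,kloeden}, and for the
convergence of a reversible variant see~\cite{kidger}.

\section{Background and Problem Setup}

We work in the setting of~\cite{parktu}. Write $p=(x,t)$ for a point of $\R^d\times[0,T]$.
The symbols $\nabla$, $\nabla^2$, and $\partial_x$ denote derivatives in $x$, while $D$ denotes the
derivative in $p$. We are given a drift $f(p)\in\R^d$ and a diffusion matrix $g(p)\in\R^{d\times d}$
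with columns $g^k$, and we put $H:=gg^\T$. Fix a candidate solution $u=u_\theta$, and let
$h(p):=h_0(p,u(p),\nabla u(p))$ be the non-linearity of the PDE evaluated on it. The residual of $u$ is
\begin{equation}\label{eq:R}
  R:=\partial_t u+\tfrac12\tr(H\nabla^2u)+\ip{f}{\nabla u}-h .
\end{equation}

\paragraph{Forward and backward SDEs.}
Let $B$ be a standard Brownian motion in $\R^d$, and let $x_0$ be independent of $B$, with any law.
The It\^o and Stratonovich forward processes start at $x_0$ and solve
\[
  \rmd X_t=f(P_t)\,\rmd t+g(P_t)\,\rmd B_t,\qquad
  \rmd X^\bullet_t=f(P^\bullet_t)\,\rmd t+g(P^\bullet_t)\circ\rmd B_t,
\]
where $P_t:=(X_t,t)$ and $P^\bullet_t:=(X^\bullet_t,t)$. As usual, the second equation means the
It\^o equation with drift $f+c$, where $c:=\frac12\sum_k(\partial_xg^k)g^k$.
With $h^\bullet:=h-\frac12\tr(H\nabla^2u)$, the associated backward equations are
\[
  \rmd Y_t=h(P_t)\,\rmd t+(\nabla u^\T g)(P_t)\,\rmd B_t,\qquad
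  \rmd Y^\bullet_t=h^\bullet(P^\bullet_t)\,\rmd t+(\nabla u^\T g)(P^\bullet_t)\circ\rmd B_t .
\]

\paragraph{Euler-Maruyama and Heun integration.}
Throughout, $\tau=T/N\le1$ and $t_n=n\tau$. For a noise vector $w\in\R^d$, define the forward
space-time increment and the Stratonovich backward increment by
\[
  V(p):=\big(\tau f(p)+\sqrt\tau\,g(p)w,\ \tau\big),\qquad
  A(p):=\tau h^\bullet(p)+\sqrt\tau\,\nabla u(p)^\T g(p)w .
\]
From a point $p$ with $t\le T-\tau$, an EM step leads to $\bar p$ and a Heun step leads to $\hat p$, where
\[
  \bar p=(\bar x,t+\tau):=p+V(p),\qquad
  \hat p=(\hat x,t+\tau):=p+\tfrac12\big(V(p)+V(\bar p)\big).
\]
Iterating these steps from $(x_0,0)$ with $w_n:=(B_{t_{n+1}}-B_{t_n})/\sqrt\tau$ gives the EM chain
$\hat P_n=(\hat X_n,t_n)$ and the Heun chain $\hat P^\bullet_n=(\hat X^\bullet_n,t_n)$.

\paragraph{Self-consistency losses.}
The \emph{defect} of a step is the increment of $u$ minus the numerical increment of the backward variable:
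\begin{align*}
  \delta_\EM(p,w)&:=u(\bar p)-u(p)-\tau h(p)-\sqrt\tau\,\nabla u(p)^\T g(p)w,\\
  \delta_\Heun(p,w)&:=u(\hat p)-u(p)-\tfrac12\big(A(p)+A(\bar p)\big).
\end{align*}
No coefficient depends on the backward variable, so these are the defects obtained by applying each
scheme to the joint system. The one-step losses of~\cite{parktu} are thus
\[
  L_{\EM,\tau}:=\frac1{N\tau^2}\sum_{n=0}^{N-1}\E\,\delta_\EM(\hat P_n,w_n)^2,\qquad
  L_{\Heun,\tau}:=\frac1{N\tau^2}\sum_{n=0}^{N-1}\E\,\delta_\Heun(\hat P^\bullet_n,w_n)^2 .
\]

\section{Analysis of One-Step Losses}

For each integrator, we first describe a single defect and then the full loss.

\paragraph{Regularity and constants.}
A function on $\R^d\times[0,T]$ belongs to $C^{k,1}$ if it is bounded and its derivatives of orders
$0,\dots,k$ exist and are Lipschitz. Its norm is the largest of its supremum and these Lipschitz
constants. In particular, these derivatives are bounded, and $R\in C^{0,1}$ whenever
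$f,g,h\in C^{0,1}$ and $u\in C^{2,1}$. Constants denoted by $C$ or hidden in $O(\cdot)$ depend only
on $d$, $T$, and the norms in the hypotheses of the statement at hand. In the two lemmas of this
section they do not depend on $T$. We write $|\cdot|$ for the Euclidean or Frobenius norm and
$\norm{\xi}_2:=(\E|\xi|^2)^{1/2}$, and we take $w\sim\mathsf N(0,I_d)$.

\subsection{The Bias of Euler-Maruyama}

An EM defect contains a centered quadratic form in the noise, whose variance enters the loss.

\begin{restatable}{lemma}{EMlemma}\label{lem:em}
Let $f,g$ be bounded and $u\in C^{2,1}$. Put
$\sigma:=\big(R^2+\frac12\tr[(H\nabla^2u)^2]\big)^{1/2}$. Then, uniformly in $p$,
\[
  \tau^{-1}\norm{\delta_\EM(p,w)}_2=\sigma(p)+O(\tau^{1/2}).
\]
\end{restatable}

In Appendix~\ref{app:conv} we show that each chain stays within $O(\tau^{1/2})$ of its diffusion in
$L^2$, between grid times as well as at them. This turns the lemma into~\cite[Theorem~4.2]{parktu}.

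\begin{restatable}{theorem}{EMtheorem}\label{thm:em}
Let $f,g,h\in C^{0,1}$ and $u\in C^{2,1}$. Then
\[
  L_{\EM,\tau}=\frac1T\int_0^T\E\Big[R(P_t)^2+\tfrac12\tr\big[(H\nabla^2u)^2\big](P_t)\Big]\rmd t
  +O(\tau^{1/2}).
\]
\end{restatable}

Appendix~\ref{app:em} proves both statements.

\subsection{A Discrete Chain Rule for Heun Integration}

We view a Heun step as a long move from $p$ to the predictor $\bar p$, followed by a short move from
$\bar p$ to $\hat p$. We estimate the change in $u$ by the trapezoidal rule on the long move and by
the tangent at $\bar p$ on the short one. The respective errors are
\begin{align*}
  E_1&:=u(\bar p)-u(p)-\tfrac12\big(Du(p)+Du(\bar p)\big)(\bar p-p),\\
  E_2&:=u(\hat p)-u(\bar p)-Du(\bar p)(\hat p-\bar p).
\end{align*}
Together with the residual, they account for the entire defect.

\begin{restatable}{lemma}{Heunlemma}\label{lem:heun}
Let $f,g,h\in C^{0,1}$ and $u\in C^{2,1}$. For every $p$ and $w$,
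\[
  \delta_\Heun(p,w)=\frac\tau2\big(R(p)+R(\bar p)\big)+E_1+E_2 .
\]
Consequently, $\norm{\tau^{-1}\delta_\Heun(p,w)-R(p)}_2\le C\tau^{1/2}$ uniformly in $p$.
\end{restatable}

The identity explains why there is no bias. The long move has length of order $\tau^{1/2}$ and a cubic
error, while the short move has length of order $\tau$ and a quadratic error. Both errors are therefore
of smaller order than $\tau$. Averaging along the chain gives the main result.

\begin{restatable}{theorem}{Heuntheorem}\label{thm:heun}
Let $f,h\in C^{0,1}$, $g\in C^{1,1}$, and $u\in C^{2,1}$. Put
$L_\star:=\frac1T\int_0^T\E[R(P^\bullet_t)^2]\,\rmd t$. Then
\[
  \big|L_{\Heun,\tau}^{1/2}-L_\star^{1/2}\big|\le C\tau^{1/2},
  \qquad\text{and hence}\qquad
  L_{\Heun,\tau}=L_\star+O(\tau^{1/2}).
\]
\end{restatable}

The second conclusion is~\cite[Theorem~4.4]{parktu}, where it is proved under the stronger hypotheses
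$f,g,h\in C^{1,1}$ and $u\in C^{3,1}$. The first conclusion shows in addition that the loss of an exact
solution is $O(\tau)$. Appendix~\ref{app:heun} proves Lemma~\ref{lem:heun} and Theorem~\ref{thm:heun}.

\section{Consequences for Multi-Step Losses}\label{sec:multi}

The theory in~\cite{parktu} treats horizons of one step and of $N$ steps, and the horizons in between
are studied there by experiment. Our argument handles them all together. Let $k$ divide $N$, and let
$\delta_n:=\delta_\Heun(\hat P^\bullet_n,w_n)$. Defects telescope, so the $k$-step Heun loss is\footnote{The
prefactor printed in the definition of this loss in~\cite{parktu} is $k^2$ times ours. Our normalization
agrees with it for $k=1$, and matches the continuous-time losses and the full-horizon proofs of that paper.}
\[
  L_{\Heun_k,\tau}:=\frac kN\sum_{m=0}^{N/k-1}
  \E\bigg(\frac1{k\tau}\sum_{n=mk}^{(m+1)k-1}\delta_n\bigg)^2 .
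\]
The Stratonovich chain rule gives $\rmd\big(u(P^\bullet_t)-Y^\bullet_t\big)=R(P^\bullet_t)\,\rmd t$.
Hence the continuous-time loss of the same horizon is
\[
  L_{\SBSDE,k\tau}:=\frac kN\sum_{m=0}^{N/k-1}
  \E\bigg(\frac1{k\tau}\int_{t_{mk}}^{t_{(m+1)k}}R(P^\bullet_t)\,\rmd t\bigg)^2 .
\]
We show in Proposition~\ref{prop:multi} that the two differ by $O(\tau^{1/2})$, uniformly in $k$.

\section{Conclusion and Future Work}

The Heun-BSDE loss is asymptotically unbiased because the trapezoidal rule is exact on the derivative
of a quadratic. Once the step is split at its predictor, this fact and one recursion prove the
theorem of Park and Tu. The identity in Lemma~\ref{lem:heun} is purely algebraic, so it may also be
useful for unbounded coefficients and for non-Gaussian noise.

\appendix

\section{Limitations}

\begin{enumerate}
\item[(a)] \emph{Scope:} As in the theorems of~\cite{parktu}, the coefficients are bounded, the forward
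equation does not involve the backward variable, and the constants may depend on the dimension.
\item[(b)] \emph{Mode of convergence:} Appendix~F of~\cite{parktu} bounds the error of the Heun chain with
the maximum over time inside the expectation. We do not reprove that auxiliary result, since the loss
estimates need only a bound at each fixed time.
\end{enumerate}

\section{Proofs of Main Results}

The proof of Theorem~\ref{thm:heun} consists of Appendices~\ref{app:aux}, \ref{app:heun},
and~\ref{app:conv}. It does not rely on any result about EM.

\subsection{Auxiliary results}\label{app:aux}

\paragraph{Size of a step.}
Put $\rho:=\sqrt\tau\,(1+|w|)$. Then $\tau\le\min\{\rho,\rho^2\}$ and $\norm{\rho^j}_2\le C\tau^{j/2}$
for $1\le j\le4$. If $f,g$ are bounded, then $|V|\le C\rho$. If they are also Lipschitz, then $V$ is
$C\rho$-Lipschitz, and so
\begin{equation}\label{eq:sizes}
  |\bar p-p|=|V(p)|\le C\rho,\qquad
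  |\hat p-\bar p|=\tfrac12|V(\bar p)-V(p)|\le C\rho^2 .
\end{equation}

\paragraph{Losses as norms.}
For a real process $S$, let $\norm{S}_*:=\big(\frac1T\int_0^T\E S_t^2\,\rmd t\big)^{1/2}$.
If $\norm{S-U}_*\le C\tau^{1/2}$ and $|U|\le C$, then
\begin{equation}\label{eq:triangle}
  \big|\norm{S}_*-\norm{U}_*\big|\le C\tau^{1/2}
  \qquad\text{and}\qquad
  \norm{S}_*^2=\norm{U}_*^2+O(\tau^{1/2}).
\end{equation}
The first bound is the triangle inequality, and the second follows by squaring.

\subsection{Proofs of Lemma~\ref{lem:em} and Theorem~\ref{thm:em}}\label{app:em}

\EMlemma*
\begin{proof}
Let $Q:=g^\T\nabla^2u\,g$, and evaluate all functions at $p$. Since $V=(\sqrt\tau\,gw,0)+O(\tau)$,
Taylor's theorem gives $u(\bar p)-u(p)=Du\,V+\frac\tau2w^\T Qw+O(\rho^3)$. By~\eqref{eq:R},
\[
  \delta_\EM(p,w)=\tau\Big[R+\tfrac12\big(w^\T Qw-\tr Q\big)\Big]+O(\rho^3).
\]
Diagonalizing $Q$ shows that $w^\T Qw$ has mean $\tr Q$ and variance $2|Q|^2=2\tr[(H\nabla^2u)^2]$.
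The bracket therefore has $L^2$ norm $\sigma(p)$, while $\norm{\rho^3}_2\le C\tau^{3/2}$.
\end{proof}

\EMtheorem*
\begin{proof}
The function $\sigma=|(R,Q/\sqrt2)|$ is bounded and Lipschitz, because $R$ and $Q$ are.
Let $s(p):=\tau^{-1}\norm{\delta_\EM(p,w)}_2$, and set $S_t:=s(\hat P_n)$ for $t\in[t_n,t_{n+1})$.
As $w_n$ is independent of $\hat P_n$, we have $\norm{S}_*^2=L_{\EM,\tau}$.
Lemma~\ref{lem:em} and Proposition~\ref{prop:conv}(a) give
\[
  \norm{S_t-\sigma(P_t)}_2\le C\tau^{1/2}+C\norm{\hat P_n-P_t}_2\le C\tau^{1/2}.
\]
Now apply~\eqref{eq:triangle} with $U_t=\sigma(P_t)$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:heun} and Theorem~\ref{thm:heun}}\label{app:heun}

\Heunlemma*
\begin{proof}
Substitute $\bar p-p=V(p)$ and $\hat p-\bar p=\frac12(V(\bar p)-V(p))$ into $E_1+E_2$.
The two terms containing $Du(\bar p)V(p)$ cancel, which leaves
\[
  E_1+E_2=u(\hat p)-u(p)-\tfrac12\big(Du(p)V(p)+Du(\bar p)V(\bar p)\big).
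\]
By~\eqref{eq:R} we have $\partial_tu+\ip{f}{\nabla u}=h^\bullet+R$, that is, $Du\,V=A+\tau R$.
This proves the identity.

For the estimate, let $\varphi(s):=u(p+s(\bar p-p))$. Integrating by parts and using
$\int_0^1(\frac12-s)\,\rmd s=0$,
\[
  E_1=\varphi(1)-\varphi(0)-\tfrac12\big(\varphi'(0)+\varphi'(1)\big)
     =\int_0^1\big(\tfrac12-s\big)\big(\varphi''(s)-\varphi''(0)\big)\,\rmd s .
\]
Since $D^2u$ is Lipschitz, $|E_1|\le C|\bar p-p|^3$. Since $Du$ is Lipschitz,
$|E_2|\le C|\hat p-\bar p|^2$. As $R$ is Lipschitz too, the identity and~\eqref{eq:sizes} yield
\[
  |\delta_\Heun(p,w)-\tau R(p)|\le C(\tau\rho+\rho^3+\rho^4),
\]
and the right-hand side has $L^2$ norm at most $C\tau^{3/2}$.
\end{proof}

\Heuntheorem*
\begin{proof}
For $t\in[t_n,t_{n+1})$, set $S_t:=\tau^{-1}\delta_\Heun(\hat P^\bullet_n,w_n)$ and
$U_t:=R(P^\bullet_t)$. Then $\norm{S}_*^2=L_{\Heun,\tau}$ and $\norm{U}_*^2=L_\star$.
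Because $w_n$ is independent of $\hat P^\bullet_n$, Lemma~\ref{lem:heun} applies conditionally on
$\hat P^\bullet_n$. Combining it with Proposition~\ref{prop:conv}(b) and the Lipschitz continuity of $R$,
\begin{equation}\label{eq:pathwise}
  \norm{S_t-U_t}_2\le\norm{S_t-R(\hat P^\bullet_n)}_2+C\norm{\hat P^\bullet_n-P^\bullet_t}_2
  \le C\tau^{1/2}.
\end{equation}
Since $R$ is bounded, \eqref{eq:triangle} gives both conclusions.
\end{proof}

\section{Analysis of Multi-Step Losses}

\begin{proposition}\label{prop:multi}
Under the hypotheses of Theorem~\ref{thm:heun},
$L_{\Heun_k,\tau}=L_{\SBSDE,k\tau}+O(\tau^{1/2})$ for every $k$ dividing $N$, with a constant
independent of $k$.
\end{proposition}
\begin{proof}
Let $\Pi$ replace a process, on each block $[t_{mk},t_{(m+1)k})$, by its time average over that block.
With $S$ and $U$ as in~\eqref{eq:pathwise}, the two losses are $\norm{\Pi S}_*^2$ and $\norm{\Pi U}_*^2$.
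Jensen's inequality gives $\norm{\Pi S-\Pi U}_*\le\norm{S-U}_*\le C\tau^{1/2}$, and $|\Pi U|\le\sup|R|$.
Now apply~\eqref{eq:triangle}.
\end{proof}

\section{Strong Convergence of the Forward Chains}\label{app:conv}

It remains to compare each chain with its diffusion. Of the estimates above, we use only the bounds on
the size of a step from Appendix~\ref{app:aux}.

\begin{proposition}\label{prop:conv}
Let $0\le n<N$ and $t\in[t_n,t_{n+1}]$.
\begin{enumerate}
\item[(a)] If $f,g\in C^{0,1}$, then $\norm{P_t-\hat P_n}_2\le C\tau^{1/2}$.
\item[(b)] If $f\in C^{0,1}$ and $g\in C^{1,1}$, then $\norm{P^\bullet_t-\hat P^\bullet_n}_2\le C\tau^{1/2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
We treat both cases at once and drop the bullets. Let $b:=f$ in case~(a) and $b:=f+c$ in case~(b).
Then $b\in C^{0,1}$ and $\rmd X_t=b(P_t)\,\rmd t+g(P_t)\,\rmd B_t$. Write $\E_n$ for expectation
conditional on $x_0$ and $(B_s)_{s\le t_n}$.

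\medskip\noindent\textbf{One step.}
We claim that
\begin{equation}\label{eq:step}
  \hat X_{n+1}=\hat X_n+\tau b(\hat P_n)+\sqrt\tau\,g(\hat P_n)w_n+r_n,\qquad
  \norm{r_n}_2\le C\tau,\qquad |\E_nr_n|\le C\tau^{3/2}.
\end{equation}
In case~(a), $r_n=0$. In case~(b), $r_n=\hat x-\bar x-\tau c(p)$ evaluated at $(p,w)=(\hat P_n,w_n)$.
By~\eqref{eq:sizes} we have $f(\bar p)-f(p)=O(\rho)$, and since $Dg$ is Lipschitz,
\[
  g^k(\bar p)-g^k(p)=Dg^k(p)V(p)+O(\rho^2)=\sqrt\tau\,\partial_xg^k(p)\,g(p)w+O(\rho^2).
\]
Writing $w^k$ for the coordinates of $w$, we obtain
\[
  \hat x-\bar x=\frac\tau2\big(f(\bar p)-f(p)\big)+\frac{\sqrt\tau}2\big(g(\bar p)-g(p)\big)w
  =\frac\tau2\sum_{j,k}\partial_xg^k(p)\,g^j(p)\,w^jw^k+O(\rho^3).
\]
The leading term is $O(\rho^2)$ and has mean $\tau c(p)$ over $w$. This proves~\eqref{eq:step}.

\medskip\noindent\textbf{Recursion.}
Let $e_n:=X_{t_n}-\hat X_n$ and $a_n:=(\norm{e_n}_2^2+\tau)^{1/2}$. This is finite, because $e_0=0$ and
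the coefficients are bounded. Boundedness and the It\^o isometry also give
$\norm{P_t-P_{t_n}}_2\le C\tau^{1/2}$ on $[t_n,t_{n+1}]$. Hence
\begin{equation}\label{eq:between}
  \norm{P_t-\hat P_n}_2\le Ca_n\qquad\text{for }t\in[t_n,t_{n+1}].
\end{equation}
By~\eqref{eq:step}, the increment $\eta_n:=e_{n+1}-e_n$ equals
\[
  \eta_n=\int_{t_n}^{t_{n+1}}\big(b(P_t)-b(\hat P_n)\big)\,\rmd t
        +\int_{t_n}^{t_{n+1}}\big(g(P_t)-g(\hat P_n)\big)\,\rmd B_t-r_n .
\]
By~\eqref{eq:between}, the first integral has $L^2$ norm at most $C\tau a_n$. The second has $L^2$ norm at
most $C\tau^{1/2}a_n$ by the It\^o isometry, and its conditional mean is zero. Since $\tau^{1/2}\le a_n$,
the bounds on $r_n$ now give $\norm{\eta_n}_2\le C\tau^{1/2}a_n$ and $\norm{\E_n\eta_n}_2\le C\tau a_n$.
By Cauchy-Schwarz,
\[
  a_{n+1}^2=a_n^2+2\,\E\ip{e_n}{\E_n\eta_n}+\norm{\eta_n}_2^2\le(1+C\tau)\,a_n^2 .
\]
As $a_0^2=\tau$, we get $a_n^2\le\exp(CT)\,\tau$ for all $n\le N$, and~\eqref{eq:between} finishes the proof.
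\end{proof}

\end{document}
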